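# Utility Functions as a Substitute for Causal Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

In van Merwijk's (2019) model of inner alignment, a *selector* makes up for an *actor's* ignorance of some causal links by choosing the actor's utility function. I ask which patterns of ignorance can be made up for in this way. For additive causal models whose unknown links are stable across environments, the complete answer is a number read off the causal diagram, its *depth*. Let the actor's utility function score $r$ independently imagined outcomes, so that $r=1$ is expected utility. If $r$ is at least the depth, some utility function makes the actor value every action exactly as a fully informed selector would, even in unforeseen environments. If $r$ is smaller, there are models in which no utility function does appreciably better than a coin toss. For expected utility, every diagram has a unique least set of links that must be taught to the actor as beliefs. Teaching further true links can lower the selector's payoff from first-best to nearly chance. I also characterize the depth-one diagrams that can force misalignment, and show that storing knowledge in a utility function can weaken incentives exponentially.

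# 1 Introduction

A learning algorithm that builds an AI agent can put what it has learned in two places: the agent's beliefs and the agent's goals. Van Merwijk (2019) studies the second route as a principal-agent problem. A selector chooses a utility function, and an actor with incomplete causal knowledge maximizes it after seeing a signal that the selector never sees.

That paper treats an actor that understands the near consequences of its actions and nothing beyond them. Under a uniform control assumption, the selector does best by projecting its utility function onto the near consequences (Theorem 1 there). With the opposite pattern of knowledge, no utility function helps (Example 4 there). In a general diagram, however, known and unknown links are interleaved.

Consider a self-driving car. The pedal determines the speed, in a way that depends on today's slope. The speed determines the stopping distance, by a fixed law. The stopping distance determines whether there is a collision, in a way that depends on where today's pedestrian stands. Suppose the actor knows the first and third relations, and only the selector knows the second.

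A preference over speeds will not work, since the safe speed changes daily. A preference against collisions will not work either, since the actor does not believe it can affect them. There is nevertheless a solution: the selector pays the actor the true utility *only in those outcomes whose stopping distance is the right one for the speed*. The actor then acts as if it knew the law.

Now let a wet road add a few metres to the stopping distance, an amount that the actor can compute and the selector cannot foresee. The selector can no longer tell from an outcome whether its stopping distance is the right one. We will see that this small change to the diagram can defeat every expected utility function, although the two parties together know everything.

The main question of this paper is therefore: **for which diagrams can a utility function replace the missing causal knowledge?** Theorem 1 answers it with a necessary and sufficient criterion. Theorem 2 identifies what must be taught when the criterion fails, and Theorem 3 determines when the replacement is compatible with alignment.

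Section 2 discusses earlier work and the main idea. Section 3 sets up the model, section 4 solves three examples, section 5 states the results, and section 6 concludes. The longer proofs are in the appendix.

# 2 The Main Idea

## 2.1 Existing work: Rewards that Correct for Wrong Beliefs

The idea that a designer should distort an agent's goals to offset its limitations is well established. Samuelson & Swinkels (2006) and Rayo & Robson (2013) develop it with evolution as the designer. In the latter paper, a utility function combines evolutionary knowledge with local information so as to attain the optimal choice. Sorg, Singh & Lewis (2010) and Talvitie (2018) develop the idea for reinforcement learning.

Two general corrections are known. Gros & Zanon (2020) show that a controller with a wrong model acts optimally if its cost is built from the true optimal value functions. Haghgoo, Zhou, Sharma & Finn (2021) weight rewards by the likelihood ratio between the true and modelled dynamics. Neither settles our question. The true value function depends on the signal, which the selector cannot see. So does the likelihood ratio, in the wet road example.

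On the negative side, Bhamidipaty et al. (2026) show that a wrong model essentially always misranks some policies when the reward is held fixed. Abel et al. (2021) exhibit tasks that no Markov reward expresses. Richens & Everitt (2024) show that a causal model can be recovered from the behavior of a sufficiently robust agent. Our question is how much of such a model has to be in the agent's beliefs.

Several tools below are borrowed. The form of a sound and complete graphical criterion follows Everitt et al. (2021). Counting the independent draws needed for unbiased estimation goes back to Halmos (1946), and Casalaina-Martin et al. (2017) study losses that score several draws. The lower bound adapts the order arguments of Minsky & Papert (1969) and the counting method of Cover (1965). To my knowledge, the criterion and its consequences are new.

## 2.2 Checking and Reading

The actor evaluates an action by imagining outcomes, with random noise in place of the links it does not know. A utility function can use a variable in an imagined outcome in two ways.

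> **Checking.** It can pay only when the variable has its true value. The actor's predictions from that variable are then the relevant ones. This is importance weighting.
>
> **Reading.** It can cancel the noise in expectation, and so extract the part of the variable that only the actor knows. This is deconvolution.

On the wet road, the stopping distance must first be read, to find its true value, and then checked, to find whether it leads to a collision. In general one imagined outcome cannot serve both purposes. The depth of a diagram counts how many rounds are needed.

# 3 The Model

## 3.1 The basic model

**Definition 1** (Knowledge diagram)**.** *A knowledge diagram $D$ is a finite directed acyclic graph. It has one or more action nodes, which have no incoming links. Its other nodes are outcome nodes, some of which are goals. Every node is a goal or an ancestor of one. Each link has one of three labels:*

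| Label | Drawn | Depends on the signal | Known to the actor |
|---|---|---|---|
| variable | $\to$ | possibly | yes |
| shared | $\Rightarrow$ | no | yes |
| hidden | $\dashrightarrow$ | no | no |

Variable and shared links are called *known*. A *known path* is a directed path of known links.

A *model* on $D$ has a finite set of values for each action node, and a random signal $\theta$ from a finite set. Each link $e$ has a finite set $M_e\subset\mathbb Z$ of possible contributions, and a function $\phi_e$ from the values of its tail to $M_e$. Only on variable links may $\phi_e$ depend on $\theta$.

As in van Merwijk's diagrams, effects add: the value of an outcome node is the sum of its incoming contributions. Node $i$ thus takes values in the sumset $O_i=\sum_{e\text{ into }i}M_e$, and $O=\prod_iO_i$. An outcome node without parents equals $0$, and links out of it supply constant terms.

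A signal $\theta$ and a joint action $a$ determine the true outcome $f^\theta(a)\in O$. The selector's utility $U_S:O\to\mathbb R$ depends only on the goals. We write
$$V(\theta,a)=U_S(f^\theta(a)).$$

## 3.2 Informational assumptions

**Assumption.** *The actor sees $\theta$ and knows the functions on the known links. It treats the contribution of each hidden link $e$ as an independent random variable $u_e$, whose distribution is fixed and has full support on $M_e$.*

This is the representation of ignorance in van Merwijk (2019, Lemma 6), with full support added. It describes, for instance, a Bayesian with a uniform prior over the hidden functions. The resulting distribution on $O$ is the actor's *forecast* $Q_{\theta,a}$. A draw from it is an *imagined outcome*.

The selector knows the model, including the noise distributions, but does not see $\theta$.

## 3.3 Some preliminary definitions and results

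**Definition 2** (Order)**.** *A utility function of order $r\ge1$ is a map $U:O^r\to\mathbb R$. Given $\theta$, the actor randomizes uniformly over the actions that maximize*
$$J_U(\theta,a)=\mathbb E[U(o^1,\dots,o^r)],$$
*where $o^1,\dots,o^r$ are independent draws from $Q_{\theta,a}$.*

Order one is the original selector-actor game. Order $r$ allows every objective that is a polynomial of degree at most $r$ in the forecast. For example, mean-variance objectives have order two.

The *payoff* of $U$ is the resulting expected value of $V$. We call $U$ *first-best* if, for every signal, every maximizer of $J_U$ maximizes $V$. We call it *exact* if $J_U=V$.

**Lemma 1** (Reading through noise)**.** *For every finitely supported distribution $q$ on $\mathbb Z$ there is a function $\delta:\mathbb Z\to\mathbb R$ such that*
$$\sum_u q(u)\,\delta(z+u)=\mathbf 1[z=0]\qquad\text{for all }z\in\mathbb Z.$$

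*Proof.* Let $b$ be the largest point of the support. Set $\delta(w)=0$ for $w<b$, which satisfies the equations with $z<0$. For $z=0,1,2,\dots$ in turn, solve the equation for $\delta(z+b)$. □

# 4 Toy Example Problems

The first example is the dry road of the introduction.

**Example 1.** Take the diagram $A\to X\dashrightarrow Y\to Z$, with all values in $\{-1,1\}$. The signal is $(\alpha,\beta)\in\{-1,1\}^2$, and $x=\alpha a$, $y=x$, $z=\beta y$. The actor regards $y$ as a fair coin. Let $U_S=z$.

*Solution.* Under $U_S$ the actor is indifferent. Under a function of $x$ alone, it cannot respond to $\beta$. But $U=2z\,\mathbf 1[y=x]$ gives $J_U=\alpha\beta a=V$, so it is exact. □

One might hope that a similar device works whenever the actor knows the immediate effects of its actions. It does not.

**Example 2.** Take the diagram
$$A\Rightarrow X,\qquad C\to Y\to Z,\qquad H\dashrightarrow Y.$$
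Let $x=a\in\{-1,1\}$, and let the signal $(c,b)$ be uniform on $\{0,1\}\times\{-1,1\}$. The link from $C$ contributes $c$. The hidden link contributes $0$, but the actor regards it as uniform on $\{-1,0,1\}$. Let $z=b$ if $y=0$, $z=-b$ if $y=1$, and $z=0$ otherwise. Let $U_S=\mathbf 1[x=z]$, so that the right action is $b(-1)^c$.

*Solution.* The actor imagines each of $(y,z)=(0,b)$ and $(1,-b)$ with probability $1/3$. The remaining third goes to $(-1,0)$ if $c=0$, and to $(2,0)$ if $c=1$. So for any $U$ of order one,
$$\Delta(c,b):=J_U((c,b),1)-J_U((c,b),-1)$$
is a function of $c$ plus a function of $b$.

Hence the sum of $\Delta$ over the two signals where $a=1$ is right equals its sum over the other two. Either $\Delta$ vanishes everywhere, or it has the wrong sign somewhere. The payoff is therefore at most $3/4$.

At order two the difficulty disappears. The function
$$U(o,\tilde o)=xz\,\mathbf 1[y=0]\,\big(\mathbf 1[\tilde y=-1]-\mathbf 1[\tilde y=2]\big)$$
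reads $c$ from one outcome and $b$ from the other. It gives $J_U=ab(-1)^c/9$, and is first-best. □

Additional ignorance can do the work of the second outcome.

**Example 3.** In example 2, replace $Y\to Z$ by $Y\dashrightarrow W\to Z$. In truth $w=y$, and $z$ depends on $w$ as it did on $y$. The actor regards $w$ as uniform on $\{-1,0,1,2\}$.

*Solution.* The order-one function
$$U=xz\,\mathbf 1[w=0]\,\big(\mathbf 1[y=-1]-\mathbf 1[y=2]\big)$$
gives $J_U=ab(-1)^c/12$, and is first-best. Now teach the actor the true fact that $w=y$. We are back in example 2, and no order-one utility function has a payoff above $3/4$. □

# 5 Results

## 5.1 Main result: The depth of a diagram

We first single out the known links whose contributions the selector cannot in general compute from an outcome.

**Definition 3** (Private link)**.** *A known link is private if it is variable or leaves an action node.*

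**Definition 4** (Depth)**.** *A chain is a sequence of distinct private links $e_1,\dots,e_k$ that lie in this order on one known path, such that the head of each of $e_1,\dots,e_{k-1}$ has an incoming hidden link. The depth $d(D)$ is infinite if some hidden link leaves an action node. Otherwise it is the greatest length of a chain.*

Examples 1 and 3 have depth one. Example 2 and the wet road have depth two.

**Intuition** (for theorem 1)**.** The first imagined outcome is used to read the contribution of $e_1$. This tells the utility function what to check for at the head of $e_1$ in the second outcome, from which it reads $e_2$, and so on. For the converse, we arrange that the probability of each imagined outcome depends on only one link of the chain, while the right action depends on all of them.

**Theorem 1** (Depth criterion)**.** *Let $D$ be a knowledge diagram and $r$ a positive integer.*

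*(a) If $r\ge d(D)$, every model on $D$ has an exact utility function of order $r$. It can be constructed without knowing the functions on the variable links or the distribution of the signal.*

*(b) If $r<d(D)$, then for every $\varepsilon>0$ there is a model on $D$ with two actions, one worth $1$ and the other worth $0$ at each signal, in which every utility function of order $r$ has payoff at most $\frac12+\varepsilon$.*

For the original game this reads as follows.

**Corollary 1.** *Every model on $D$ has a first-best utility function of order one if and only if both of the following hold.*

1. *No hidden link leaves an action node.*
2. *No node with both a private and a hidden incoming link starts a known path that ends in a variable link.*

**Remark.** In (a), the same utility function remains exact on signals that the selector has never seen, as long as only the variable links change and their contributions stay in the sets $M_e$. Suppose variable links lead to a set of proxies, and only hidden links lead from there to the remaining variables. The construction then reduces to van Merwijk's projection. Stability of the hidden links takes the place of uniform control.

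**Remark.** When the depth is finite, the failure in (b) is not caused by missing information. By (a), the forecast for an action determines its true value. The obstacle is that an objective of lower order cannot extract this value, or even rank the actions appreciably better than chance. As with other graphical criteria, (b) concerns the worst model on a diagram. Particular models may be easier.

## 5.2 What must be taught

From here on, utility functions have order one. Suppose the selector can also change the actor's beliefs, a possibility raised in Appendix B of van Merwijk (2019). *Teaching* a set $T$ of hidden links relabels them as shared, giving a diagram $D_T$. Teaching can create new known paths, so one lesson can make another necessary.

**Definition 5** (Required links)**.** *An outcome node is exposed if it has a variable incoming link or an action node as a parent. Let $S^*$ be the least set of outcome nodes that contains every outcome node which is the tail of*

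1. *a variable link,*
2. *a shared link into $S^*$, or*
3. *a hidden link into an exposed member of $S^*$.*

*The set $T^*$ of required links consists of the hidden links that leave an action node or enter an exposed member of $S^*$.*

One backward search through the diagram computes $T^*$.

**Theorem 2** (Least set of beliefs)**.**

*(a) We have $d(D_{T^*})=1$, and every $T$ with $d(D_T)=1$ contains $T^*$.*

*(b) Suppose $d(D)=1<d(D_T)$, as in example 3. For every $\varepsilon>0$ there is a model on $D$, with $U_S\in\{0,1\}$, in which teaching $T$ lowers the selector's best payoff from $1$ to at most $\frac12+\varepsilon$.*

**Remark.** Part (a) gives a canonical division of the selector's knowledge. To guarantee the first-best, the links in $T^*$ must go into the actor's beliefs, and teaching other links is no substitute. Everything else can go into its goals. The loss in (b) occurs even though the selector redesigns the utility function after teaching.

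## 5.3 Alignment

Following Definition 9 of van Merwijk (2019), call $U$ *weakly aligned* if $U_S(o)<U_S(o')$ implies $U(o)<U(o')$ for all $o,o'\in O$. That paper determines, under complete information, when every optimal utility function is weakly aligned. With hidden links we must ask whether any is.

**Theorem 3** (Forced misalignment)**.** *Let $d(D)=1$.*

*(a) If $D$ has no hidden link, or has no known path from an action node to a goal, then every model on $D$ has a weakly aligned first-best utility function.*

*(b) Otherwise there is a model on $D$, with one signal and two actions, in which every weakly aligned utility function makes the actor take the strictly worse action.*

**Remark.** Misalignment is thus forced by partial knowledge. The alignment in (a) may also mean little. When no known path joins an action to a goal, the proof gives another first-best utility function that reverses every strict preference of $U_S$. No amount of training data distinguishes the two by their payoff.

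## 5.4 The strength of incentives

A utility function that checks many variables pays the actor only on a small part of its forecast. This cost cannot be avoided. Call a node a *relay* if it has an incoming hidden link and starts a known path ending in a variable link. The *total noise* at a node is the sum of its incoming $u_e$.

**Proposition 1.** *Let $D$ have finite depth and $\rho$ relays, and let $m\ge2$ be an integer.*

*(a) There is a model on $D$, with two actions worth $1$ and $0$ at each signal, in which every $U:O\to[0,1]$ favors the right action by at most $m^{-\rho}$ at some signal. The total noise at each node is uniform on at most $Cm$ values, where $C$ depends only on $D$.*

*(b) Suppose no node has both a private and a hidden incoming link. Take any model in which $U_S$ has values in $[0,1]$ and the total noise at each relay takes each of its values with probability at least $1/m$. Then some $U:O\to[0,1]$ has $J_U=m^{-\rho}V$.*

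The exponent $\rho$ is therefore sharp for the diagrams in (b). An actor that lacks the knowledge may have to compute its expectations with exponential precision.

# 6 Conclusion

A utility function can carry much more causal knowledge than a projection onto proxies suggests. It can bridge any number of gaps in the actor's understanding, and it keeps working when the known parts of the environment change. Its limit is a variable that mixes an effect only the actor can compute with one only the selector knows, and whose consequences again only the actor can compute. Each such variable along a chain requires one more imagined outcome.

For inner alignment, this means that flawless behavior across all variations of the known links need not indicate correct beliefs or aligned goals. The errors in the two may cancel exactly, and correcting the beliefs can then make the behavior worse.

# 7 Appendix

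# Appendix A: Proofs and Results

## A. Section 5.1 (the exact utility function)

*Proof of theorem 1(a).* Let $d=d(D)<\infty$. A utility function may ignore some of its arguments, so it suffices to take $r=d$.

Group the contributions to outcome node $i$ into three subtotals:

- $g_i^\theta(a,o)$, from the private links;
- $k_i(o)$, from the other known links;
- $h_i(o)$, from the hidden links.

The last two depend on neither $a$ nor $\theta$. The true outcome solves $o_i=g_i^\theta(a,o)+k_i(o)+h_i(o)$. An imagined outcome solves
$$o_i=g_i^\theta(a,o)+k_i(o)+u_i,$$
where the total noises $u_i$ are independent, with distributions $q_i$. Full support gives $q_i(h_i(x))>0$ for all $x\in O$. If no hidden link enters $i$, then $h_i=u_i=0$. Let $\delta_i$ be the function that lemma 1 provides for $q_i$.

*Step 1: Levels.* The *level* of an outcome node is the greatest length of a chain whose last link enters it, or $0$ if no private link enters it. Let $L_t$ be the set of nodes of level $t$. For $1\le t\le d$, let $S_t$ be the set of outcome nodes that start a known path whose last link is private and enters $L_t$. Then:

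(i) $S_t$ contains every outcome node that has a known link into $S_t$ or a private link into $L_t$.

(ii) Every $j\in S_t$ has level at most $t$. If its level is $t$, no hidden link enters it.

Property (i) is immediate. For (ii), let $e_1,\dots,e_s$ be a chain whose last link enters $j$. Let $e$ be a private link into $L_t$ that ends a known path from $j$. Then $e_1,\dots,e_{s-1},e$ is a chain, so $s\le t$. If a hidden link enters $j$, then $e_1,\dots,e_s,e$ is a chain, so $s<t$.

*Step 2: The construction.* For a candidate outcome $x\in O$, put
$$\gamma_i(x)=x_i-k_i(x)-h_i(x).$$
This is the private contribution that $x$ requires at node $i$. Let $O^\circ$ be the set of $x$ with $\gamma_i(x)=0$ for all $i\in L_0$. Define
$$\Lambda_t^x(o)=\prod_{j\in S_t}\frac{\mathbf 1[o_j=x_j]}{q_j(h_j(x))}\ \prod_{i\in L_t\setminus S_t}\delta_i\big(o_i-k_i(o)-\gamma_i(x)\big),$$
$$U^*(o^1,\dots,o^d)=\sum_{x\in O^\circ}U_S(x)\prod_{t=1}^d\Lambda_t^x(o^t).$$
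The first product in $\Lambda_t^x$ checks and the second reads. Neither involves the functions $g_i^\theta$.

Fix $\theta$, $a$ and $x\in O^\circ$, and put $\eta_i=g_i^\theta(a,x)-\gamma_i(x)$. Then $\eta_i=0$ on $L_0$. By acyclicity, $x=f^\theta(a)$ if and only if every $\eta_i$ vanishes.

*Step 3: If $\eta_j=0$ for all $j$ of level below $t$, then*
$$\mathbb E[\Lambda_t^x(o)]=\prod_{i\in L_t}\mathbf 1[\eta_i=0].$$

Let $B$ be the event that $o_j=x_j$ for all $j\in S_t$. By (i) and induction in topological order, $B$ is the event that $u_j=h_j(x)-\eta_j$ for all $j\in S_t$. The first product in $\Lambda_t^x$ therefore has expectation
$$\prod_{j\in S_t}\frac{q_j(h_j(x)-\eta_j)}{q_j(h_j(x))}.$$
Factors of level below $t$ equal $1$. By (ii), every other factor belongs to a noiseless node of level $t$, and equals $\mathbf 1[\eta_j=0]$.

On $B$, property (i) gives $g_i^\theta(a,o)=g_i^\theta(a,x)$ for $i\in L_t$. So for $i\in L_t\setminus S_t$, the argument of $\delta_i$ is $\eta_i+u_i$. These $u_i$ are independent of each other and of $B$. By lemma 1, each contributes the factor $\mathbf 1[\eta_i=0]$. This proves the step.

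*Step 4: Exactness.* If $x=f^\theta(a)$, step 3 gives $\mathbb E[\Lambda_t^x]=1$ for all $t$. Otherwise it gives $\mathbb E[\Lambda_t^x]=0$ at the lowest level $t$ with a nonzero $\eta_i$. The draws are independent and $f^\theta(a)\in O^\circ$, so
$$J_{U^*}(\theta,a)=\sum_{x\in O^\circ}U_S(x)\,\mathbf 1[x=f^\theta(a)]=V(\theta,a).\qquad\square$$

## A. Section 5.1 (the lower bound)

**Conventions.** In all counterexamples we let contributions be integer vectors. This is harmless: the map $z\mapsto\sum_j z_jb^j$ is additive, and is injective on any given finite set when the integer $b$ is large.

Each link has coordinates of its own, in which it writes a *message* from a finite alphabet. A node's value thus displays all its incoming messages. To *forward* an item along a path is to have each link copy the item from its tail into its message. A link with several jobs uses the product alphabet. A link with none writes a fixed letter from a two-letter alphabet. All noise is uniform on $M_e$. One action node has two values, and any others have one. We write $[n]=\{1,\dots,n\}$.

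We need a standard counting bound.

**Lemma 2.** *Any $N$ affine functions on $\mathbb R^K$ realize at most $(2N+1)^K$ sign vectors in $\{-,0,+\}^N$.*

*Proof.* Let $\Phi(N,K)$ be the maximum number, so $\Phi(0,K)=\Phi(N,0)=1$. The sign vectors of the first $N-1$ functions divide $\mathbb R^K$ into convex cells. The last function splits a cell into at most three parts. It splits a cell only if it is nonconstant and its zero hyperplane meets the cell. Hence
$$\Phi(N,K)\le\Phi(N-1,K)+2\Phi(N-1,K-1),$$
and the bound follows by induction. □

*Proof of theorem 1(b).* First suppose a hidden link leaves an action node. Forward that node's value $a\in\{1,2\}$ to a goal, along a path that starts with this link. Choose $U_S$ so that $V=\mathbf 1[a=1]$. The forecast does not depend on $a$, so every utility function has payoff $1/2$.

Now let $r<d=d(D)<\infty$.

*Step 1: The model.* Take a chain $e_1,\dots,e_d$ on a known path $P$ that begins with $e_1$ and ends with $e_d$. Give the head of $e_t$ an extra coordinate $y_t$. Forward each $y_t$ along the rest of $P$, and from there to a goal.

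Fix $n\ge2$. Given $c\in[n]^d$, the coordinate $y_t$ is the sum of the following contributions.

- The link $e_t$ contributes $c_t$ if $y_1,\dots,y_{t-1}$ all lie in $[n]$, and $0$ otherwise.
- For $t<d$, one hidden link into the head of $e_t$ contributes an element of $\{-n,\dots,n\}$. Its true contribution is $0$.

Since $P$ is known, the tail of $e_t$ displays $y_1,\dots,y_{t-1}$ in imagined outcomes as well as in the true one. In the true outcome, $y=c$.

The links $e_2,\dots,e_d$ leave outcome nodes, so they are variable. There are two cases for $e_1$.

- *Case A: $e_1$ is variable.* Let $\theta=c$. Forward an action $a\in\{1,2\}$ to a goal.
- *Case B: $e_1$ is shared.* Its tail is then an action node. Let that node's value be $a\in\{1,2\}$, and put $c_1=a$ and $\theta=(c_2,\dots,c_d)$.

Let $\theta$ be uniform on $[n]^s$, where $s=d$ in case A and $s=d-1$ in case B. In the true outcome the goals display both $a$ and $\theta$. So for any $\sigma:[n]^s\to\{1,2\}$ we can choose $U_S\in\{0,1\}$ such that
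$$V(\theta,a)=\mathbf 1[a=\sigma(\theta)].$$
The forecasts do not depend on $\sigma$.

*Step 2: For each $y$, the probability $p_c(y)$ of imagining $y$ depends on at most one coordinate of $c$.*

Let $t$ be the first index below $d$ with $y_t\notin[n]$, or $t=d$ if there is none. Write $p_c(y)$ as the product of the conditional probabilities of each $y_j$ given its predecessors.

For $j<t$, both $y_j$ and $c_j$ lie in $[n]$, so the factor is $1/(2n+1)$. The factor for $j=t$ involves only $c_t$. For $j>t$, the link $e_j$ contributes $0$, so the factor does not involve $c$.

*Step 3: The actor's comparisons lie in a small space.*

An imagined outcome is a fixed function of $y$, of the remaining noise, and in case A of $a$. The remaining noise is independent of $y$ and has a fixed distribution. Averaging it out gives
$$J_U(\theta,a)=\sum_{y^1,\dots,y^r}\bar U(a,y^1,\dots,y^r)\prod_{l=1}^r p_c(y^l),$$
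where $\bar U$ does not depend on $\theta$, and in case B does not depend on $a$. By step 2, each term involves at most $r\le d-1$ coordinates of $c$.

Put $\Delta_U(\theta)=J_U(\theta,1)-J_U(\theta,2)$. In case A, each term omits a coordinate of $\theta$. In case B, the terms that do not involve $c_1$ cancel from $\Delta_U$, and each other term involves at most $d-2$ of the $d-1$ coordinates of $\theta$.

In both cases, $\Delta_U$ lies in the span of the functions on $[n]^s$ that ignore at least one coordinate. This space has dimension at most $sn^{s-1}$.

*Step 4: Counting.*

The actor's behavior is determined by the signs of $\Delta_U$ at the $N=n^s$ signals. By lemma 2, all utility functions together produce at most $(2N+1)^{sn^{s-1}}$ behaviors.

Draw $\sigma$ uniformly at random. The payoff of a fixed behavior is then an average of $N$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's (1963) inequality, it exceeds $1/2+\varepsilon$ with probability at most $e^{-2\varepsilon^2N}$. The probability that some utility function has a payoff above $1/2+\varepsilon$ is therefore at most
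$$\exp\big(sn^{s-1}\ln(2n^s+1)-2\varepsilon^2n^s\big).$$
This is below $1$ for large $n$, so a suitable $\sigma$ exists. □

*Proof of corollary 1.* The first two links of a longer chain form a chain, and the second link of a chain is variable. So the two conditions say exactly that $d(D)=1$. Apply theorem 1 with $r=1$ and $\varepsilon<1/2$. □

## A. Section 5.2 (what must be taught)

*Proof of theorem 2.* (a) We need only consider sets $T$ that contain all hidden links leaving action nodes, since otherwise $d(D_T)=\infty$. For such $T$, the heads of the private links of $D_T$ are exactly the exposed nodes.

Let $S(T)$ be the set of outcome nodes that start a known path of $D_T$ ending in a variable link. As in corollary 1, $d(D_T)=1$ if and only if

$$T\text{ contains every hidden link of }D\text{ into an exposed member of }S(T).\tag{1}$$

Suppose (1) holds. The set $S(T)$ is always closed under rules 1 and 2 of definition 5, and (1) makes it closed under rule 3. Hence $S^*\subseteq S(T)$, and (1) gives $T^*\subseteq T$.

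Next take $T=T^*$, and follow a path witnessing membership in $S(T^*)$ backward from its last link. Each link is variable, is shared in $D$, or is a hidden link into an exposed member of $S^*$. The three rules place its tail in $S^*$ in the respective cases. So $S(T^*)\subseteq S^*$, and $T^*$ satisfies (1).

(b) Take the model on $D_T$ given by theorem 1(b) with $r=1$. The functions on the links of $T$ do not depend on the signal. Hiding these links, with uniform noise, therefore gives a model on $D$ with the same $V$. Its best payoff is $1$ by theorem 1(a). Teaching $T$ restores the model on $D_T$. □

## A. Section 5.3 (alignment)

*Proof of theorem 3.* (a) Without hidden links, $U_S$ itself is exact. Suppose instead that no known path joins an action node to a goal. The imagined values of the goals then do not depend on the action, so neither does $J_{U_S}$.

Let $U^*$ be exact. For every $\lambda>0$, both $U_S+\lambda U^*$ and $-U_S+\lambda U^*$ are first-best. Since $O$ is finite, for small $\lambda$ the former preserves every strict preference of $U_S$ and the latter reverses every one.

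(b) Forward $a\in\{1,2\}$ to a goal along a known path. Take a path to a goal that contains a hidden link, and let $e$ be its last hidden link. Let $e$ write a bit $y$, truly $0$, and forward $y$ along the rest of that path. The goals display $(a,y)$ in every imagined outcome. Put
$$U_S(1,0)=2,\qquad U_S(2,0)=1,\qquad U_S(1,1)=0,\qquad U_S(2,1)=3.$$
Action $1$ is strictly better, since truly $y=0$.

Write an imagined outcome as $o(a,y,\nu)$, where $y$ is a fair bit and $\nu$ is the remaining noise, independent of $y$. A weakly aligned $U$ satisfies, for every $\nu$,
$$U(o(2,1,\nu))>U(o(1,0,\nu)),\qquad U(o(2,0,\nu))>U(o(1,1,\nu)).$$
Adding these and averaging over $\nu$ shows that the actor strictly prefers action $2$. □

## A. Section 5.4 (the strength of incentives)

*Proof of proposition 1.* (a) For each relay $j$, let one incoming hidden link write $y_j\in[m]$, truly $1$. Forward $y_j$ along a known path to the tail of a variable link. That link writes $\psi_j(y_j)\in\{-1,1\}$, and this bit is forwarded to a goal. Also forward $a\in\{-1,1\}$ to a goal. Apart from the $y_j$, hidden links carry only a bounded number of bits, which gives the bound on the noise.

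The signal is the tuple of functions $\psi_j:[m]\to\{-1,1\}$, drawn uniformly. Let $\chi=\prod_j\psi_j(1)$, and choose $U_S$ so that $V=\mathbf 1[a=\chi]$. The right action is favored by
$$\chi\cdot\big(J_U(\theta,1)-J_U(\theta,-1)\big).$$

Use the same noise for both actions, and average over $\theta$ with the noise fixed. If some $y_j\ne1$, flipping $\psi_j(1)$ negates $\chi$ and changes neither imagined outcome, so the average is zero. The remaining event has probability $m^{-\rho}$, and on it the difference in utility is at most $1$ in absolute value. The mean advantage of the right action is thus at most $m^{-\rho}$, and so is its advantage at some signal.

(b) Here $d(D)=1$. In the construction of $U^*$, the relays are the members of $S_1$ with an incoming hidden link. For $i\in L_1$ there is no noise, so $\delta_i$ is the indicator of $0$. Hence $0\le\Lambda_1^x\le m^\rho$.

Suppose $x\in O^\circ$ and $\Lambda_1^x(o)\ne0$. Then $\gamma_i(x)=0$ on $L_0$, and $\gamma_i(x)=o_i-k_i(o)$ on $L_1$. For $i\in L_1\cap S_1$, the latter follows from $h_i=0$ and property (i). The vector $\gamma(x)$ determines $x$ recursively, so each $o$ has at most one such $x$. Therefore $0\le U^*\le m^\rho$, and we take $U=m^{-\rho}U^*$. □

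# Appendix B: Extensions

The proof of theorem 1(a) uses additivity only between the three subtotals. Each of $g_i^\theta$, $k_i$ and $h_i$ may be an arbitrary integer-valued function of the corresponding parents, provided every value of $h_i$ has positive probability under $q_i$. In particular, a node whose incoming links are all variable, or all hidden, may have any mechanism.

The selector may also be uncertain about the hidden functions, if they are independent of the signal. The forecast does not depend on which hidden functions are true. Averaging $U^*$ over the selector's beliefs therefore gives a utility function whose $J$ is the selector's expectation of $V$.

Two features of the model cannot simply be dropped. If a hidden link varies with the signal, two signals can have identical forecasts and different right actions. The same can happen if contributions are combined by a rule that lets noise erase information. For example, if $y=c+h \bmod 2$ and the actor regards $h$ as a fair coin, its forecast of $y$ does not depend on $c$. In either situation there are models with no first-best utility function of any order.
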